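# When Do Two Graphs Sampled from a Graphon Share a Fourier Transform?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral analysis transfers between two networks only if their Graph Fourier Transforms (GFTs) agree. We find the limit law of the distance between the GFTs of two independent samples of a graphon signal, with coefficient magnitudes matched either by frequency or by sorting. Repeated eigenvalues are allowed and the signal need not be bandlimited. The graphon is arbitrary if the signal is orthogonal to its kernel. Otherwise we assume that it is bounded away from 0 and 1, and that it is Lipschitz or its edge variances differ by a factor less than two. Under these assumptions, the sorted distance vanishes exactly when the signal meets a disjoint support condition in each nonzero eigenspace. Energy in the kernel does not affect the limiting sorted distance, and contributes with the universal factor $2-4/\pi$ to the squared unsorted one.

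## 1. Introduction

Graphons make it possible to analyze a signal once and reuse the analysis on many networks. Ruiz, Chamon and Ribeiro [1, 2] introduced the Graphon Fourier Transform (WFT) for this purpose, and proved that the GFT converges to it when the graphon has no repeated eigenvalues and the signal is bandlimited. Their first experiment tests a different statement. It draws two independent networks, *sorts* the two GFTs and measures the distance between the full vectors. Sorting discards the frequencies, and the full vectors include many coefficients that have no counterpart on the graphon. We ask what this distance converges to, and for which graphon signals the limit is zero.

Existing convergence results do not decide this. Ghandehari, Janssen and Kalyaniwalla [3] handle repeated eigenvalues by replacing coefficients with projections onto eigenspaces (see also [4]). The simulations in [5] show the individual coefficients scattering along a circle, and the limits in [6] hold up to an unspecified rotation. Moreover, the kernel of the graphon operator may carry much of the signal, and these results do not say how that energy is divided among the GFT coefficients.

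In this paper, we define a random version of the WFT (Def. 1) and use it to find the limit of the sorted and unsorted distances (Theorem 1). We then give necessary and sufficient conditions for each limit to vanish (Theorem 2). Both theorems hold for all graphons when the signal is orthogonal to the kernel. For other signals they hold for the graphons in Def. 3, which include all Lipschitz graphons with values in $(0,1)$ and all measurable graphons with values in $[0.15,0.85]$. Section 5 gives examples, among them two graphons with the same spectrum of which only one passes the sorting test for every signal.

We build on two lines of work. The Gaussian matrix in Def. 1 is the one that governs eigenvalue fluctuations in Koltchinskii and Giné [7] and Tang [8], and reading limiting eigenvectors from such a matrix goes back to Anderson [9]. We show that it always has simple spectrum and determine when the resulting coefficients are deterministic. For the kernel, we use the quadratic vector equation [10] and the normality of eigenvectors under small Gaussian noise [11–14], which we remove by comparison arguments adapted from [16–18]. Here the mean of the matrix is unbounded and may have full rank, and it changes the variance of the coefficients through a compression to the kernel (eq. (3)).

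## 2. Graphons and Sampled Graph Signals

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and a graphon signal is a pair $(W,X)$ with $X\in L^2[0,1]$ real. The operator $T_W$ with integral kernel $W$ is compact and self-adjoint. We list its positive eigenvalues as $\sigma_1\ge\sigma_2\ge\dots$ and its negative ones as $\sigma_{-1}\le\sigma_{-2}\le\dots$. The eigenspace of $\sigma\neq0$ is denoted $\mathcal E_\sigma$. It is finite-dimensional and consists of bounded functions. We write $\Pi$ for the projection onto $\mathcal K=\ker T_W$, and $X_0=\Pi X$.

To sample $(W,X)$, draw independent uniform labels $u_1,\dots,u_n$, join each pair $i\ne j$ independently with probability $W(u_i,u_j)$, and set $x_i=X(u_i)$. Let $A$ be the adjacency matrix, with orthonormal eigenvectors $v_1,\dots,v_n$ in decreasing order of eigenvalue. The GFT is $\hat x_k=\langle v_k,x\rangle$, and the index $-j$ stands for $n+1-j$. The $j$th eigenvalue of $A/n$ converges in probability to $\sigma_j$, or to $0$ if there is no such eigenvalue [1, Prop. 1].

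Since the signs of eigenvectors are arbitrary, we work with the normalized magnitudes $[Y_n]_k=|\hat x_k|/\sqrt n$. Primes denote independent copies and $\downarrow$ denotes decreasing rearrangement. The distances of interest are
$$
D_n=\|Y_n-Y_n'\|,\qquad D_n^\downarrow=\|Y_n^\downarrow-Y_n'^\downarrow\|. \tag{1}
$$
The first is the Euclidean distance between the normalized GFTs under the best choice of signs. The second also optimizes over permutations.

We write $\Rightarrow$ for convergence in law, $\langle f\rangle=\int_0^1f$, and $N,N',N_1,N_2,\dots$ for independent standard Gaussians.

## 3. Limit Objects for the GFT

### 3.1. The random Graphon Fourier Transform

Let $\beta$ be a standard Brownian motion on $[0,1]$. For each eigenvalue $\sigma\ne0$, collect an orthonormal basis of $\mathcal E_\sigma$ in a column vector $\varphi(u)$ and define
$$
\Gamma_\sigma=\int_0^1\varphi(u)\varphi(u)^{\mathsf T}\,d\beta(u).
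$$
This is multiplication by white noise, compressed to $\mathcal E_\sigma$. As an operator on $\mathcal E_\sigma$, it does not depend on the basis.

**Lemma 1.** *For every graphon and every eigenvalue $\sigma\neq0$, $\Gamma_\sigma$ almost surely has simple spectrum.*

*Proof.* See Appendix A.

**Definition 1 (Random WFT).** For each eigenvalue $\sigma\ne0$, let $\{\psi_j:\sigma_j=\sigma\}$ be the orthonormal eigenbasis of $\sigma\Gamma_\sigma$, with eigenvalues decreasing in $j$. The random WFT of $(W,X)$ is the sequence $Y_j=|\langle X,\psi_j\rangle|$.

At a simple eigenvalue, $Y_j$ is the modulus of the usual WFT coefficient. The next definition singles out the eigenfunctions that white noise cannot rotate.

**Definition 2 (Isolated eigenfunctions).** A unit vector $f\in\mathcal E_\sigma$ is isolated if $fh=0$ almost everywhere for every $h\in\mathcal E_\sigma$ orthogonal to $f$.

The eigenfunction of a simple eigenvalue is always isolated.

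### 3.2. The variance profile of the kernel component

Let $S=W(1-W)$ be the edge variance, and let $S$ also denote the corresponding integral operator. Write $s_0=\inf S$ and $s_1=\sup S$, and assume in this subsection that $s_0>0$. For $\operatorname{Im}z\ge0$, consider the quadratic vector equation
$$
a=z-S(1/a),\qquad a\in L^\infty[0,1],\quad \operatorname{ess\,inf}\operatorname{Im}a>0. \tag{2}
$$
For $\operatorname{Im}z>0$ it has a unique solution $a_z$. With $m_z=-1/a_z$, the function $\langle m_z\rangle$ is the Stieltjes transform of a probability measure $\rho$ [10]. The *bulk* $\mathcal B$ is the set of real $E$ at which (2) has a solution. Define
$$
g(z)=-\langle X_0,(\Pi a_z\Pi)^{-1}X_0\rangle,\qquad
\tau(E)^2=\frac{\operatorname{Im}g(E)}{\operatorname{Im}\langle m_E\rangle}\quad(E\in\mathcal B). \tag{3}
$$
Here $a_z$ acts by multiplication. The inverse is taken on $\mathcal K$, and it exists because $\operatorname{Im}a_z$ is bounded below.

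**Lemma 2.** *Let $s_0>0$.*

1. *Solutions of (2) are unique, $\mathcal B$ is open, and $z\mapsto a_z\in L^\infty$ is continuous on $\{\operatorname{Im}z>0\}\cup\mathcal B$.*
2. *The measure $\rho$ has density $\pi^{-1}\operatorname{Im}\langle m_E\rangle$ on $\mathcal B$ and no mass elsewhere.*
3. *If $W$ is Lipschitz or $s_1<2s_0$, then $\int\tau^2d\rho=\|X_0\|^2$.*

*Proof.* See Appendix B.

## 4. The Distance Between Two GFTs Converges

We first name the graphon signals to which our theorems apply.

**Definition 3 (Admissible graphon signals).** The pair $(W,X)$ is admissible if at least one of the following holds:

- $X_0=0$;
- $s_0>0$ and $W$ is Lipschitz;
- $s_0>0$ and $s_1<2s_0$.

Bandlimited signals on arbitrary graphons satisfy the first condition. Arbitrary signals on graphons with values in $[0.15,0.85]$ satisfy the third.

**Theorem 1 (Limit of the GFT distances).** *If $(W,X)$ is admissible, then*
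$$
D_n^2\Rightarrow\|Y-Y'\|^2+\Big(2-\frac4\pi\Big)\|X_0\|^2,
\qquad
D_n^\downarrow\Rightarrow\|Y^\downarrow-Y'^\downarrow\|.
$$

**Theorem 2 (Transferability).** *Let $(W,X)$ be admissible.*

1. *$D_n^\downarrow\to0$ in probability if and only if, for every eigenvalue $\sigma\ne0$, the projection of $X$ onto $\mathcal E_\sigma$ is a linear combination of isolated eigenfunctions.*
2. *$D_n\to0$ in probability if and only if $X_0=0$ and every $\mathcal E_\sigma$ not orthogonal to $X$ has an orthonormal basis of disjointly supported functions on which the coefficients of $X$ have equal modulus.*

Within the admissible class, the two hypotheses of [1] thus play different roles. Bandlimitedness is irrelevant to the sorted distance. If the nonzero eigenvalues are simple, then $D_n^\downarrow\to0$ while $D_n\to\sqrt{2-4/\pi}\,\|X_0\|$, so sorted GFTs can agree even though the GFTs stay far apart. Repeated eigenvalues, on the other hand, leave a random discrepancy that sorting removes only in the situation described by Theorem 2.

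**Proof of Theorem 1.** We need one limit law for the extreme frequencies and one for the bulk.

**Lemma 3.** *For every graphon signal and every finite set $J$ of indices of nonzero eigenvalues, $([Y_n]_j)_{j\in J}\Rightarrow(Y_j)_{j\in J}$.*

*Proof.* See Appendix C.

**Lemma 4.** *Let $s_0>0$, $X\in\mathcal K$ and $E\in\mathcal B$. If $k/n\to\rho([E,\infty))$, then for every fixed $L$,*
$$
(|\hat x_{k+1}|,\dots,|\hat x_{k+L}|)\Rightarrow\tau(E)\,(|N_1|,\dots,|N_L|).
$$

*Proof.* See Appendix D.

Let $\xi_k$ and $\xi_k'$ be the unnormalized GFT magnitudes of the samples of $X_0$ on the two graphs. We claim that, in probability,
$$
\frac{\|\xi-\xi'\|^2}{n}\to\Big(2-\frac4\pi\Big)\|X_0\|^2,\qquad
\frac{\|\xi^\downarrow-\xi'^\downarrow\|^2}{n}\to0,\qquad
\max_k\frac{\xi_k^2}{n}\to0. \tag{4}
$$
We may assume $X_0\ne0$, so that all of Lemma 2 applies. For almost every $s\in(0,1)$ there is $E_s\in\mathcal B$ with $\rho([E_s,\infty))=s$, and $E_s$ has law $\rho$ when $s$ is uniform. Let $F$ be bounded and continuous on $\mathbb R^2$. Lemma 4 and the independence of the graphs give
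$$
\limsup_n\mathbb E\Big|\frac1L\sum_{i=1}^LF(\xi_{\lfloor sn\rfloor+i},\xi'_{\lfloor sn\rfloor+i})-\mathbb EF\big(\tau(E_s)|N|,\tau(E_s)|N'|\big)\Big|\le\frac{\|F\|_\infty}{\sqrt L}.
$$
Integrate over $s$ and let $L\to\infty$. The empirical law of the pairs $(\xi_k,\xi_k')$ then converges weakly, in probability, to the law of $\tau(E)(|N|,|N'|)$ with $E\sim\rho$.

Second moments converge as well, since Parseval's identity and Lemma 2 give $\|\xi\|^2/n\to\|X_0\|^2=\int\tau^2d\rho$. Hence the convergence holds in the quadratic Wasserstein metric. The first limit in (4) follows from $\mathbb E(|N|-|N'|)^2=2-4/\pi$. The second quantity is the squared Wasserstein distance between the two empirical marginals, which have the same limit. The third limit follows from uniform integrability of the squares.

Now fix $c>0$ and let $J=\{j:|\sigma_j|\ge c\}$. The number $\epsilon_c=(\sum_{j\notin J}Y_j^2)^{1/2}$ is deterministic and tends to $0$ with $c$. By Lemma 3 and Parseval's identity, the normalized GFT of the sample of $X-X_0$ has norm $\epsilon_c+o_P(1)$ outside $J$. That of the sample of $X_0$ has norm $o_P(1)$ on $J$. Replacing the entries of $Y_n$ outside $J$ by those of $\xi/\sqrt n$ therefore moves $Y_n$ by at most $\epsilon_c+o_P(1)$. Sorting is 1-Lipschitz, so (4) yields, up to errors of at most $2\epsilon_c+o_P(1)$,
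$$
D_n\approx\Big(\|[Y_n-Y_n']_J\|^2+(2-\tfrac4\pi)\|X_0\|^2\Big)^{1/2},\qquad
D_n^\downarrow\approx\big\|[Y_n]_J^\downarrow-[Y_n']_J^\downarrow\big\|.
$$
In the second relation, the upper bound comes from matching the entries inside and outside $J$ separately. The lower bound comes from keeping only the $|J|$ largest entries and using the third limit in (4). Apply Lemma 3 and let $c\to0$. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to decide when $Y^\downarrow$ and $Y$ are deterministic.

Identify an eigenspace $\mathcal E_\sigma$ with $\mathbb R^d$ through $\varphi$, and let $p=\int X\varphi$. Let $\mathcal S$ be the support of the law of $\varphi(u)$, which spans $\mathbb R^d$, and put $\mathcal L=\operatorname{span}\{vv^{\mathsf T}:v\in\mathcal S\}$. The matrix $\Gamma_\sigma$ has a positive density on $\mathcal L$ (Appendix A). A unit vector is isolated exactly when every $v\in\mathcal S$ is parallel or orthogonal to it, that is, when it is a common eigenvector of $\mathcal L$. By Lemma 1, each isolated vector is almost surely one of the $\pm\psi_j$. This proves that both stated conditions are sufficient.

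Conversely, suppose that $Y^\downarrow$ is deterministic. Take an open ball $\mathcal U\subset\mathcal L$ of matrices with simple spectrum, with analytic eigenpairs $(\theta_l,\psi_l)$. The functions $p_l=\langle p,\psi_l\rangle$ are continuous on $\mathcal U$ and almost everywhere take values in a closed countable set, so they are constant. Fix $k$ with $p_k\ne0$. We show that $\psi_k$ is isolated.

Differentiating $p_k$ in the direction $vv^{\mathsf T}$, for $v\in\mathcal S$, gives
$$
\langle v,\psi_k\rangle\langle v,y\rangle=0,\qquad y=\sum_{l\ne k}\frac{p_l\psi_l}{\theta_k-\theta_l}.
$$
By analyticity, one of the two factors vanishes identically on $\mathcal U$. Let $\mathcal S_0$ be the set of $v$ for which the first one does, and let $\mathcal F=\operatorname{span}(\mathcal S\setminus\mathcal S_0)$. Then $y\perp\mathcal F$.

Take $w\in\mathcal S_0$ and $v\in\mathcal S\setminus\mathcal S_0$, and choose $\Gamma\in\mathcal U$ at which $\langle v,\psi_k\rangle\ne0$. Along $\Gamma+svv^{\mathsf T}$, the eigenvalue $\theta_k$ has nonzero derivative, and for small $s\neq0$ its eigenvector is proportional to $(\theta_k-\Gamma)^{-1}v$. The rational function $\theta\mapsto\langle w,(\theta-\Gamma)^{-1}v\rangle$ thus vanishes on an interval, and hence identically. Its expansion at infinity gives $\langle w,v\rangle=0$.

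It follows that $\mathcal F^\perp=\operatorname{span}\mathcal S_0$, that $\psi_k\in\mathcal F$, and that $\mathcal L$ preserves $\mathcal F^\perp$. For every $\Gamma\in\mathcal U$ we then have
$$
p-p_k\psi_k=(\theta_k-\Gamma)y\in\mathcal F^\perp .
$$
So $p_k\psi_k$ is the projection of $p$ onto $\mathcal F$ and does not depend on $\Gamma$. Since $\mathcal U$ spans $\mathcal L$, the vector $\psi_k$ is isolated. Writing $p=\sum_kp_k\psi_k$ proves part 1.

Finally, suppose that $Y$ is deterministic and $p\ne0$. By the above, there is an isolated $e$ with $\langle p,e\rangle\ne0$. Some nonzero $v\in\mathcal S$ is parallel to $e$, so $ee^{\mathsf T}\in\mathcal L$. Adding multiples of $ee^{\mathsf T}$ moves $e$ to any position in the ordered eigenbasis, so each position has positive probability. All $d$ magnitudes therefore equal $|\langle p,e\rangle|$. In particular none is zero, so every $\psi_k$ is isolated and their supports are disjoint. This proves part 2. ∎

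## 5. Examples

### 5.1. The spectrum does not determine transferability

Let $h_1,h_2$ be the normalized Haar wavelets on the two halves of $[0,1]$, and set
$$
W_1(u,v)=\tfrac12+\tfrac14\cos2\pi(u-v),\qquad
W_2(u,v)=\tfrac12+\tfrac18\big(h_1(u)h_1(v)+h_2(u)h_2(v)\big).
$$
Both graphons take values in $[\frac14,\frac34]$ and have nonzero eigenvalues $\frac12,\frac18,\frac18$. On $W_2$ the functions $h_1,h_2$ are isolated, so $D_n^\downarrow\to0$ for every signal.

On $W_1$, the traceless part of $\Gamma_{1/8}$ has the i.i.d. entries $\int\cos4\pi u\,d\beta$ and $\int\sin4\pi u\,d\beta$, so its eigenbasis is uniformly rotated. The bandlimited signal $X=\sqrt2\cos2\pi u$ then gives
$$
D_n^\downarrow\Rightarrow2\sin(|\theta-\theta'|/2),
$$
with $\theta,\theta'$ independent and uniform on $[0,\pi/4]$.

### 5.2. Sorted GFTs can agree when the GFTs do not

Let $W(u,v)=f(u)f(v)$ with $f:[0,1]\to(0,1)$ Lipschitz. For every signal, $D_n^\downarrow\to0$ in probability, whereas
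$$
D_n^2\to\Big(2-\frac4\pi\Big)\Big(\|X\|^2-\frac{\langle X,f\rangle^2}{\|f\|^2}\Big).
$$

## 6. Conclusions

For admissible graphon signals, we have found the limit of the distance between two sampled GFTs and determined when it is zero. In each nonzero eigenspace, sampling selects the basis that diagonalizes compressed white noise. The kernel component is spread over Gaussian coefficients whose sorted profile is deterministic.

Signals with $X_0\neq0$ on graphons outside Def. 3 are not covered. They require a different description, since even when $s_0>0$ a signal in the kernel can place a fixed fraction of its energy on a single GFT coefficient (Prop. 5 in Appendix E).

## Appendix A. Proof of Lemma 1

Define $\mathcal S$ and $\mathcal L$ as in the proof of Theorem 2. For symmetric $M$, the variance of $\operatorname{Tr}M\Gamma_\sigma$ is $\int(\varphi^{\mathsf T}M\varphi)^2$, which vanishes exactly when $M\perp\mathcal L$. Hence $\Gamma_\sigma$ is a nondegenerate Gaussian on $\mathcal L$. The discriminant is a polynomial, so it suffices to find one matrix in $\mathcal L$ with simple spectrum.

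Choose a basis $w_1,\dots,w_d$ of $\mathbb R^d$ from $\mathcal S$. The matrix $\sum_i\epsilon^iw_iw_i^{\mathsf T}$ is congruent to $\operatorname{diag}(\epsilon,\dots,\epsilon^d)$ through a fixed invertible matrix. By the min-max principle, its $k$th eigenvalue lies in $[c\epsilon^k,C\epsilon^k]$. These intervals are disjoint for small $\epsilon$. ∎

## Appendix B. Proof of Lemma 2

*Part 1.* Let $a,a'$ solve (2) at the same $z$, and put $m=-1/a$, $m'=-1/a'$. We claim that $w=S(mm'w)$ has no nonzero solution in $L^2$. Write $|w|=f\sqrt{\operatorname{Im}a\operatorname{Im}a'}$. We have $\operatorname{Im}m=|m|^2\operatorname{Im}a$ and $S\operatorname{Im}m\le\operatorname{Im}a$, and likewise for $m'$. The triangle and Cauchy–Schwarz inequalities give
$$
|w|^2\le(S|mm'w|)^2\le S(f^2\operatorname{Im}m)\operatorname{Im}a',
$$
that is, $f^2\operatorname{Im}a\le S(f^2\operatorname{Im}m)$. Integrating against $\operatorname{Im}m$ and using the symmetry of $S$ shows that equality holds almost everywhere.

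Since $S>0$, equality in the triangle inequality forces $mm'w$ to have constant phase. If $w\neq0$, then $w=S(mm'w)$ vanishes nowhere and has that same phase. Thus $mm'>0$, which is impossible for two numbers in the open upper half-plane.

Taking $w=a-a'$ gives uniqueness. Taking $a'=a$ shows that the linearization $w\mapsto w-S(m^2w)$ is injective. It is invertible on $L^2$ because $S$ is compact, and then on $L^\infty$ because $S$ maps $L^2$ into $L^\infty$. The implicit function theorem gives openness and continuity.

*Part 2.* Integrating $\operatorname{Im}m\ge s_0|m|^2\operatorname{Im}\langle m\rangle$ gives
$$
\int|a_z|^{-2}\le1/s_0. \tag{5}
$$
So $\langle m_z\rangle$ is bounded and $\rho$ has a density. Suppose that $\operatorname{Im}\langle m_z\rangle\ge c>0$ along a sequence $z\to E\in\mathbb R$. Then $\operatorname{Im}a_z\ge s_0c$. By compactness of $S$, a subsequence of $a_z$ converges in $L^2$, and the limit solves (2) at $E$. Hence $\operatorname{Im}\langle m_z\rangle\to0$ as $z\to E\notin\mathcal B$, and Stieltjes inversion proves part 2.

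*Part 3.* With $y=(\Pi a_z\Pi)^{-1}X_0$ we have $\operatorname{Im}g(z)=\int|y|^2\operatorname{Im}a_z\ge0$. By (5), $a_z-z$ is bounded. Therefore $g$ is the Stieltjes transform of a measure $\mu$ of mass $\|X_0\|^2$, and $d\mu=\tau^2d\rho$ on $\mathcal B$. To see that $\mu$ has no other mass, it suffices to show that $\operatorname{Im}g(z)\to0$ as $z\to E$, for every real $E\notin\mathcal B$.

For such $z$, $\operatorname{Im}a_z\to0$ uniformly by part 2. We check that $\operatorname{Re}a_z$ eventually has constant sign on $[0,1]$ and is bounded away from zero.

- If $W$ is Lipschitz, then $a_z$ is Lipschitz with a constant independent of $z$. Then (5) forces $\inf|a_z|\ge c$, and continuity fixes the sign.
- If $s_1<2s_0$, then (5) gives $|a_z(u)-a_z(v)|\le(s_1-s_0)/\sqrt{s_0}<\sqrt{s_0}\le\|a_z\|_\infty$, with the same conclusion.

In both cases $(\Pi a_z\Pi)^{-1}$ stays bounded, so $\operatorname{Im}g(z)\to0$. ∎

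## Appendix C. Proof of Lemma 3

Fix $\sigma\ne0$ of multiplicity $d$. Let $\Phi$ be the $n\times d$ matrix with rows $\varphi_i^{\mathsf T}/\sqrt n$, where $\varphi_i=\varphi(u_i)$. By the central limit theorem,
$$
\Gamma_n:=\sqrt n(\Phi^{\mathsf T}\Phi-I)\Rightarrow\Gamma_\sigma-\beta(1)I,
$$
jointly over finitely many $\sigma$.

Put $T=A/n$. Given $u_i$, the vectors $A_{ij}\varphi_j$ with $j\neq i$ are independent and bounded, with mean $\sigma\varphi_i$. Hence $\|(T-\sigma)\Phi\|=O_P(n^{-1/2})$. The matrices
$$
A_{ij}\varphi_i\varphi_j^{\mathsf T}-\sigma\varphi_i\varphi_i^{\mathsf T}-\sigma\varphi_j\varphi_j^{\mathsf T}+\sigma I\qquad(i\neq j)
$$
have mean zero given either label, so they are uncorrelated for distinct pairs $\{i,j\}$. Summing them gives $\Phi^{\mathsf T}T\Phi=\sigma I+2\sigma\Gamma_n/\sqrt n+O_P(1/n)$. For the orthonormal frame $Q=\Phi(\Phi^{\mathsf T}\Phi)^{-1/2}$, this becomes
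$$
Q^{\mathsf T}(T-\sigma)Q=\sigma\Gamma_n/\sqrt n+O_P(1/n). \tag{6}
$$

Let $V$ contain the eigenvectors $v_j$ with $\sigma_j=\sigma$, and let $\Sigma$ be the diagonal matrix of their eigenvalues under $T$. With probability tending to one, the other eigenvalues stay at a fixed distance from $\sigma$. So $R=(I-VV^{\mathsf T})Q$ has norm $O_P(n^{-1/2})$. The matrix $O=Q^{\mathsf T}V$ satisfies $OO^{\mathsf T}=I-R^{\mathsf T}R$, and is therefore within $O_P(1/n)$ of an orthogonal matrix $U$.

The left side of (6) equals $O(\Sigma-\sigma)O^{\mathsf T}+R^{\mathsf T}(T-\sigma)R$. Consequently,
$$
U\sqrt n(\Sigma-\sigma)U^{\mathsf T}=\sigma\Gamma_n+o_P(1),\qquad V=QU+o_P(1).
$$
By Lemma 1 and the continuous mapping theorem, the columns of $U$ converge in law, up to sign, to the ordered eigenvectors of $\sigma\Gamma_\sigma$. Finally, $Q^{\mathsf T}x/\sqrt n\to\int X\varphi$ by the law of large numbers. ∎

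## Appendix D. Proof of Lemma 4

We may assume $\|X\|=1$. Put
$$
q=x/\|x\|,\qquad H=A/\sqrt n,\qquad B=\mathbb E[H\mid u_1,\dots,u_n].
$$
We first compute the resolvent at a small polynomial scale. We then prove the lemma for a matrix with a small Gaussian component, and finally remove that component.

An event has *overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $\zeta\prec b$ if, for every $\epsilon>0$, $\zeta\le n^\epsilon b$ with overwhelming probability.

### D.1. Conditioning on the labels

Order the labels increasingly and identify vectors with step functions on the uniform partition of $[0,1]$. For $f\in L^2$, let $f_n$ be the step function with values $f(u_i)$. Let $W_n$ be the step kernel with values $W(u_i,u_j)\mathbf 1_{i\ne j}$. Then $B$ acts as $\sqrt n\,T_{W_n}$. Approximation by continuous functions shows that $f_n\to f$ and $W_n\to W$ in $L^2$, in probability.

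**Proposition 1.** *For $y\in\mathcal K$, let $d_n(y)=\inf_{\tilde y}(\|\tilde y-y\|_{L^2}+\|B\tilde y\|_{L^2})$, with the infimum over step functions on this partition. Then $d_n(y)\to0$ in probability.*

*Proof.* Let $W^J=\sum_{l\in J}\sigma_l\,\phi_l\otimes\phi_l$ be a finite part of the spectral expansion of $W$. The sums $\zeta_l=n^{-1/2}\sum_j\phi_l(u_j)y(u_j)$ are centered and are $O_P(1)$. We have
$$
By_n=\sum_{l\in J}\sigma_l\zeta_l(\phi_l)_n+e+o_P(1),\qquad
e_i=n^{-1/2}\sum_{j\ne i}(W-W^J)(u_i,u_j)y(u_j).
$$
Before the labels are ordered, the terms of $e_i$ are independent and centered given $u_i$. So
$$
\mathbb E\|e\|_{L^2}^2\le\iint(W-W^J)^2(u,v)\,|y(v)|^2\,du\,dv.
$$
This tends to zero as $J$ grows, by dominated convergence, since $\int(W-W^J)^2du\le1$. The function $\tilde y=y_n-n^{-1/2}\sum_{l\in J}\zeta_l(\phi_l)_n$ tends to $y$ and satisfies $B\tilde y=e+o_P(1)$. ∎

The functions $d_n$ are 1-Lipschitz and $\mathcal K$ is separable. Every subsequence therefore has a further subsequence along which, almost surely,
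$$
W_n\to W,\qquad X_n\to X,\qquad d_n(y)\to0\ \text{ for all }y\in\mathcal K. \tag{7}
$$
It suffices to prove the lemma for deterministic labels satisfying (7), and we fix such labels from now on.

### D.2. The resolvent at a polynomial scale

Let $\eta_*=n^{-1/20}$, and let $I\subset\mathcal B$ be a compact interval with $E$ in its interior.

**Proposition 2.** *Let $H_0=B+Z$, where $Z$ is symmetric with zero diagonal. Suppose its entries above the diagonal are independent, centered and bounded by $C/\sqrt n$, with variances $s_{ij}/n$, where $s_{ij}=S(u_i,u_j)-t$ and $0\le t\to0$. Let $G_0(z)=(H_0-z)^{-1}$ and let $v,w$ be deterministic unit vectors. With overwhelming probability, uniformly on $I+\mathrm i[\eta_*,10]$,*
$$
\tfrac1n\operatorname{Tr}G_0=\langle m_z\rangle+o(1),\qquad
\langle q,G_0q\rangle=g(z)+o(1),\qquad|\langle v,G_0w\rangle|\le C.
$$
*The bounds are uniform in $v,w$. They also hold at every fixed $z$ with $\operatorname{Im}z>0$.*

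*Proof.* Write $G=G_0$ and $\eta=\operatorname{Im}z\geq\eta_*$.

*Concentration.* Changing one entry of $Z$ by a symmetric perturbation $\Delta$ gives $G'-G=-G\Delta G+G\Delta G'\Delta G$. Since $\|Gv\|,\|Gw\|,\|G'\|\le1/\eta$, the squares of the largest possible changes in $\langle v,Gw\rangle$ sum, over all entries, to at most $Cn^{-1}\eta^{-6}$. A bound $\mathsf v$ on this sum gives sub-Gaussian tails with variance parameter $\mathsf v$ [19, Thm. 6.7]. Thus, with overwhelming probability,
$$
|\langle v,(G-\mathbb EG)w\rangle|\le n^{-1/4}. \tag{8}
$$
A net makes this uniform in $z$.

*The equation for $\mathbb EG$.* Set $s_{ii}=0$. Taylor expansion in each $Z_{ij}$ gives
$$
\mathbb E\langle v,ZGw\rangle=-\frac1n\sum_{i,j}s_{ij}v_i\,\mathbb E\big[G_{jj}(Gw)_i+G_{ij}(Gw)_j\big]+O(n^{-1/2}\eta^{-3}).
$$
For the error, we used that the second derivative of $(Gw)_j$ is at most $C\eta^{-2}(|(Gw)_i|+|(Gw)_j|)$ throughout the range of $Z_{ij}$. By Cauchy–Schwarz, the terms with $G_{ij}$ contribute $O(n^{-1/2}\eta^{-2})$.

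Let $\gamma_n$ be the step function with values $\mathbb EG_{jj}$, and let $\alpha_n$ be the one with values $z+n^{-1}\sum_js_{ij}\mathbb EG_{jj}$. Viewing $\alpha_n$ as a diagonal matrix, put $M=(B-\alpha_n)^{-1}$. By (8), $\|(B-\alpha_n)\mathbb EG-I\|\le Cn^{-1/5}$. Since $\operatorname{Im}\alpha_n\ge\eta$, we get $\|\mathbb EG-M\|\to0$ uniformly.

*Identifying the limit.* Consider spectral parameters $z_n\to z$, with $\operatorname{Im}z_n\ge\eta_*$, such that
$$
\liminf\big(\operatorname{Im}z_n+\operatorname{Im}\langle\gamma_n\rangle\big)>0. \tag{9}
$$
Then $\operatorname{Im}\alpha_n\ge c$, so $M$, $\gamma_n$ and $\alpha_n$ are bounded. Along a subsequence, $\gamma_n$ converges weakly to some $\gamma$. By (7) and compactness of $S$, $\alpha_n\to a:=z+S\gamma$ in $L^2$.

For each $\epsilon>0$, (7) lets us write $B=B_1+B_2$ with symmetric summands, where $B_1$ has rank bounded in $n$ and $\|B_2\|_F^2\le\epsilon n$. The resolvent identity then gives $\|M+\alpha_n^{-1}\|_F^2\le C\epsilon n+O_\epsilon(1)$. Hence $\gamma=-1/a$, and $a=a_z$ by Lemma 2. In particular $\langle\gamma_n\rangle\to\langle m_z\rangle$.

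Next let $y=-(\Pi a\Pi)^{-1}X$, so that $-ay=X+h$ with $h\perp\mathcal K$. By (7), there are step functions $\tilde y_n\to y$ with $B\tilde y_n\to0$. Thus
$$
(B-\alpha_n)\tilde y_n\to X+h.
$$
The function $h$ can be approximated by functions $T_Wf=\lim T_{W_n}f_n$, while
$$
\|MT_{W_n}\|=n^{-1/2}\|I+M\alpha_n\|\to0.
$$
Applying $M$ therefore gives $MX_n\to y$. It follows that $\langle q,Mq\rangle\to\langle X,y\rangle=g(z)$.

*Verifying (9).* This condition is automatic when $\operatorname{Im}z>0$. Let $2c>0$ be the minimum of $\operatorname{Im}\langle m_z\rangle$ on $I+\mathrm i[0,10]$. For large $n$, $\operatorname{Im}\langle\gamma_n\rangle>c$ on the upper edge of this rectangle. If it fell below $c$ somewhere in $I+\mathrm i[\eta_*,10]$ for infinitely many $n$, continuity would give points $z_n$ where it equals $c$. A subsequence of these converges and satisfies (9), so the limit is at least $2c$, a contradiction. Thus (9) holds along every convergent sequence in the domain, which gives uniform convergence. ∎

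### D.3. Adding a Gaussian component

Set $t=n^{-1/40}$ and $r=t^{1/4}$. Let $\mathsf G$ be an independent GOE matrix, with entry variances $(1+\delta_{ij})/n$. We use the following known results, specialized to these scales.

**Proposition 3.** *Let $H_0$ be deterministic with $\|H_0\|\le n$, and let $m_0=n^{-1}\operatorname{Tr}G_0$. Suppose $c\le\operatorname{Im}m_0\le C$ on $[E_0-r,E_0+r]+\mathrm i[\eta_*,10]$. Let $H_1=H_0+\sqrt t\,\mathsf G$ have resolvent $G_1$ and eigenpairs $(\lambda_l,v_l)$. Call $l$ central if $|\lambda_l(H_0)-E_0|\le r/4$. Fix $\epsilon>0$.*

1. *[12, Thm. 2.1 and Prop. 2.2] For a unit vector $v$, with overwhelming probability, $|\langle v,G_1(z)v\rangle|\le2|\langle v,G_0(\omega)v\rangle|$ whenever $|\operatorname{Re}z-E_0|\le r/2$ and $n^{-1+\epsilon}\le\operatorname{Im}z\le\frac12$. Here $\omega=\omega(z)$ is deterministic, with $|\omega-z|\le Ct\log n$ and $\operatorname{Im}\omega\ge ct$.*
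2. *[15, Thm. 3.6] For central $l$, $\mathbb P(|\lambda_l-\lambda_{l\pm1}|\le n^{-1-\epsilon})\to0$.*
3. *[13, Thm. 1.3; 14, Thm. 2.5] Suppose also that $\operatorname{Im}\langle q,G_0q\rangle$ is bounded on the rectangle, and that on its part with $\operatorname{Im}z\le r$, $\operatorname{Im}\langle q,G_0q\rangle$ and $\operatorname{Im}m_0$ converge uniformly to positive constants with ratio $\tau^2$. Then for any $L$ distinct central indices $l$, the variables $\sqrt n|\langle q,v_l\rangle|$ converge jointly in law to $\tau(|N_1|,\dots,|N_L|)$.*

The cited statements use the quantiles of the free convolution, which for central indices lie within $O(\sqrt t)=o(r)$ of $\lambda_l(H_0)$. The variance in part 3 is given there as a ratio of values of $\operatorname{Im}\langle q,G_0q\rangle$ and $\operatorname{Im}m_0$, taken near these quantiles at height of order $t$. Under our hypothesis it tends to $\tau^2$.

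We choose $H_0$ by moment matching, as in [18]. For $\mathsf v>0$, the centered law on the two roots of $y^2-(\kappa/\mathsf v)y-\mathsf v$ has second, third and fourth moments $\mathsf v$, $\kappa$ and $\kappa^2/\mathsf v+\mathsf v^2$. The variable $A_{ij}-\mathbb EA_{ij}$ has such a law, with $\mathsf v=S(u_i,u_j)\ge s_0$. Let $\sqrt nZ_{ij}$ have the law with the same $\kappa$ and with variance $\mathsf v-t$, and put $H_0=B+Z$. The off-diagonal entries of $H-B$ and $H_1-B$ then agree in three moments, and their fourth moments differ by $O(tn^{-2})$.

Condition on $H_0$ in the event of Prop. 2. Its empirical spectral law tends to $\rho$, whose density is positive near $E$. Hence $E_0:=\lambda_k(H_0)\to E$. By the two-sided bound on $\operatorname{Im}m_0$, every interval of length $C'\eta_*$ near $E$ contains at least $c'n\eta_*$ eigenvalues. So $k+1,\dots,k+L$ are central, and Props. 2 and 3 give
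$$
\big(\sqrt n|\langle q,v_{k+i}(H_1)\rangle|\big)_{i\le L}\Rightarrow\tau(E)(|N_i|)_{i\le L}. \tag{10}
$$

### D.4. Removing the Gaussian component

Pass from $H_1$ to an independent $H$ by replacing one symmetric pair of entries at a time. Let $H^-,H^+$ be consecutive matrices in this chain, differing at $(i,j)$, and let $H(y)$ be the same matrix with that entry set to $B_{ij}+y$. Suppose a function $\Psi$ and its first five derivatives in that entry are bounded by a fixed power of $n$. Taylor expansion at $y=0$ and moment matching give
$$
|\mathbb E\Psi(H^+)-\mathbb E\Psi(H^-)|\le C\varpi_{ij}\,\mathbb E\max_{2\le b\le5}\sup_{|y|\le n^{-1/3}}|\partial_y^b\Psi(H(y))|+n^{-10}. \tag{11}
$$
Here $\varpi_{ij}=tn^{-2}$ for $i<j$ and $\varpi_{ii}=t/n$, so that $\sum\varpi_{ij}\le2t$.

For a resolvent $G$, write $G_{vw}=\langle v,Gw\rangle$ and let $\Lambda(z)=\max|G_{vw}(z)|$ over $v,w\in\{q,e_1,\dots,e_n\}$. We use two deterministic facts.

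**(a)** $\Lambda(E'+\mathrm i\eta/K)\le K\Lambda(E'+\mathrm i\eta)$ for $K\ge1$. This follows by integrating $|\partial_\eta G_{vw}|\le\eta^{-1}\sqrt{\operatorname{Im}G_{vv}\operatorname{Im}G_{ww}}\le\Lambda/\eta$.

**(b)** If one symmetric pair of entries changes by $y\in\mathbb C$ with $4|y|\Lambda(z)\le1$, then $z$ stays outside the spectrum and each $G_{vw}$ changes by at most $4|y|\Lambda(z)^2$. This follows by summing the resolvent series.

Fix a compact interval $I'$ in the interior of $I$, with $E$ in its interior. The next proof uses induction on scales, as in [17].

**Proposition 4.** *We have $\Lambda\prec1$ on $I'+\mathrm i[1/n,1/2]$, uniformly over the matrices in the chain.*

*Proof.* For $H_1$, this follows from Prop. 2, part 1 of Prop. 3, polarization and (a). For the other matrices it is trivial at $\eta=1/2$.

Let $\alpha=1/1000$ and suppose the bound holds for the whole chain down to some height $\eta$. By (a), $\Lambda\prec n^\alpha$ down to height $\max(\eta n^{-\alpha},1/n)$. At such a point take $\Psi=|G_{vw}|^{2p}$, for which
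$$
|\partial_y^b\Psi|\le C_p(1+|G_{vw}|)^{2p}(1+\Lambda)^{2b}.
$$
By (b), with overwhelming probability, passing from $H^-$ to any $H(y)$ with $|y|\le n^{-1/3}$ changes $G_{vw}$ by at most 1 and at most doubles $\Lambda$. Hence (11) gives
$$
1+\mathbb E\Psi(H^+)\le(1+C_p\varpi_{ij}n^{11\alpha})\big(1+\mathbb E\Psi(H^-)\big).
$$
Since $tn^{11\alpha}\to0$, we have $1+\mathbb E\Psi\le2(1+\mathbb E\Psi(H_1))$ along the whole chain. Markov's inequality with large $p$, a union bound and a net give $\Lambda\prec1$ at the new heights. We reach $1/n$ after at most $1/\alpha$ steps. ∎

We now compare eigenvectors, using the gap cutoff of Tao and Vu [16]. Let $\epsilon=1/2000$ and define
$$
w_l=n\langle q,v_l\rangle^2,\qquad R_l=n^{-2}\sum_{l'\ne l}(\lambda_{l'}-\lambda_l)^{-2}.
$$
Choose smooth cutoffs $f,\chi$ with values in $[0,1]$. The first is supported in $I'$ and equals 1 near $E$. The second equals 1 on $[0,1]$ and 0 on $[2,\infty)$. For smooth $F$ that is bounded together with its derivatives, put
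$$
\Theta=\prod_{l=k+1}^{k+L}f(\lambda_l)\chi(n^{-\epsilon}R_l),\qquad
\Psi=F(w_{k+1},\dots,w_{k+L})\,\Theta.
$$
The function $\Psi$ is smooth, because it vanishes near any matrix for which one of these eigenvalues is repeated.

To bound its derivatives, consider a matrix in the support of $\Theta$ with $\Lambda\le2n^\epsilon$ on $I'+\mathrm i/n$. Each relevant $\lambda_l$ is at distance at least $\ell=n^{-1-\epsilon}$ from the other eigenvalues. Let $z_0=\lambda_l+\mathrm i/n$, and let $z$ lie in the annulus $\ell/4\le|z-\lambda_l|\le3\ell/4$. Every eigenvalue $\lambda$ satisfies $|\lambda-z_0|\le Cn^\epsilon|\lambda-z|$. The spectral theorem then gives
$$
|G_{vw}(z)-G_{vw}(z_0)|\le Cn^\epsilon\sqrt{\operatorname{Im}G_{vv}(z_0)\operatorname{Im}G_{ww}(z_0)},
$$
so $\Lambda\le Cn^{2\epsilon}$ on the annulus.

By (b), this bound persists when an entry changes by a complex number $y$ with $|y|\le n^{-3\epsilon}$. Thus $\lambda_l$ extends holomorphically in $y$ and stays inside the inner circle. Integrating over the middle circle, we also obtain holomorphic extensions
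$$
w_l(y)=-\frac n{2\pi\mathrm i}\oint G_{qq}\,dz,\qquad
R_l(y)=\frac1{2\pi\mathrm in^2}\oint\frac{\operatorname{Tr}G}{(z-\lambda_l(y))^2}\,dz.
$$
All three functions are $O(n^{3\epsilon})$ on this disk. Cauchy's estimates and the chain rule give $|\partial_y^b\Psi|\le Cn^{6\epsilon b}$. For an arbitrary matrix in the support of $\Theta$, the same argument with $\Lambda\le4/\ell$ gives polynomial bounds.

Proposition 4, (b) and (11) now imply
$$
|\mathbb E\Psi(H)-\mathbb E\Psi(H_1)|\le Ctn^{30\epsilon}+o(1)\to0. \tag{12}
$$
It remains to remove $\Theta$. If $\delta_l$ is the distance from $\lambda_l$ to the nearest other eigenvalue, then
$$
R_l\le\big(1+(n\delta_l)^{-2}\big)\Lambda(\lambda_l+\mathrm i/n).
$$
We have $\lambda_l(H_1)\to E$ in probability, because $\|\sqrt t\,\mathsf G\|\to0$. Part 2 of Prop. 3, with exponent $\epsilon/4$, and Prop. 4 therefore give $\mathbb E\Theta(H_1)\to1$. Taking $F=1$ in (12) gives $\mathbb E\Theta(H)\to1$. We can thus drop $\Theta$ on both sides of (12), and (10) holds for $H$. Since $\|x\|^2/n\to1$, this proves Lemma 4. ∎

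## Appendix E. Kernel Energy Need Not Spread

**Proposition 5.** *There are a step graphon with values in $(0,1)$, a signal $X\in\mathcal K$ with $\|X\|=1$, and $c>0$ such that $\mathbb P(\max_k[Y_n]_k\ge c)\to1$.*

*Proof.* Split $[0,1]$ into intervals $U_1,U_2$ of lengths $p_1=16/25$ and $p_2=9/25$, and let $h_i$ be the normalized Haar wavelet on $U_i$. Let $W_0$ equal $1/2$ between the two intervals and $0$ within each. For an angle $\theta$ chosen below, set
$$
h=\cos\theta\,h_1+\sin\theta\,h_2,\qquad X=-\sin\theta\,h_1+\cos\theta\,h_2,\qquad
W_\epsilon=W_0+\epsilon\big(1+\tfrac14h\otimes h\big).
$$
For small $\epsilon>0$, $W_\epsilon$ takes values in $(0,1)$. Its kernel is $\mathcal K=\{\mathbf 1_{U_1},\mathbf 1_{U_2},h\}^\perp$, which contains $X$. Define $g_\epsilon$ by (3), using this same $\mathcal K$ also for $\epsilon=0$, and let $\mu_\epsilon$ be the measure with Stieltjes transform $g_\epsilon$.

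For $\epsilon=0$ and $\operatorname{Im}z>0$, (2) still has a unique solution [10], which takes constant values $a_1,a_2$ on the two intervals. Their product $w=a_1a_2$ satisfies $za_i=w+p_i/4$, and hence
$$
w^2+(\tfrac14-z^2)w+p_1p_2/16=0.
$$
At $z=1/20$ the roots are distinct and negative. So $a_1,a_2$ extend analytically to this point, with real values of opposite signs. Choose $\theta$ so that $a_1\sin^2\theta+a_2\cos^2\theta$ vanishes there. This expression equals $-1/g_0$, so $\mu_0$ has an atom at $1/20$.

For $\operatorname{Im}z\ge1$, the map in (2) is a contraction on $\{\operatorname{Im}a\ge1\}$, which gives $g_\epsilon\to g_0$ there as $\epsilon\to0$. Hence $\mu_\epsilon\to\mu_0$ weakly. For small $\epsilon$ we then have $\mu_\epsilon(J)>0$, where $J=(1/40,3/40)$. By Prop. 2 with $t=0$, the eigenvectors of $H$ with eigenvalues in $J$ carry energy $\sum[Y_n]_k^2\ge\mu_\epsilon(J)/2$, with probability tending to one.

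We count these eigenvalues. Couple the samples of $W_\epsilon$ and $W_0$ monotonically with the same labels, and let $Z_\epsilon,Z_0$ be their conditionally centered adjacency matrices divided by $\sqrt n$. With probability tending to one, the following hold.

- The nonzero eigenvalues of $Z_0$ have modulus at least $(\sqrt{p_1}-\sqrt{p_2})/2-o(1)=1/10-o(1)$, by the Bai–Yin theorem [20].
- $\|Z_\epsilon-Z_0\|\le C\sqrt\epsilon$, since its entries are independent, centered and $O(n^{-1/2})$, with variances $O(\epsilon/n)$ [21].

Also, $B$ is within $n^{-1/2}$ of a matrix of rank at most three. For small $\epsilon$, interlacing therefore leaves at most three eigenvalues of $H$ in $J$. One of them has $[Y_n]_k^2\ge\mu_\epsilon(J)/6$. ∎
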